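# LoRA with Hidden Probes: Optimal Regret for Transformation-Invariant LoRA Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The transformation-invariant optimizer LoRA-RITE has an $O(GD_AD_BT^{-1/2})$ guarantee, where $G$ bounds the gradients and $D_A,D_B$ bound the LoRA factors. That guarantee concerns a first-order surrogate of the regret and rests on an assumption about the optimizer's own trajectory. We show that LoRA-RITE needs this assumption, and that the surrogate can vanish while the regret is nearly maximal. We then give LoRA-Probe, a randomized transformation-invariant optimizer that uses only factor gradients and has the time and memory complexity of LoRA-RITE. In expectation, it meets the first-order bound with no trajectory assumption. Its true average regret on convex losses at rank $r$ is $O(GD_AD_B(T^{-1/2}+r^{-1/2}))$, independently of the matrix dimensions. Both terms are optimal, and gradient noise contributes only to the first. With a constant factor more memory, the coefficient of $r^{-1/2}$ approaches its optimal value $1/2$ for large $r$.

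## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a frozen weight matrix by training an additive correction

$$Z=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},\quad r\le\min(m,n).$$

If $\nabla Z$ is the gradient of the loss in $Z$, backpropagation returns only the factor gradients $\nabla A=\nabla Z\,B$ and $\nabla B=\nabla Z^\top A$.

Yen et al. (2025) call an optimizer *transformation invariant* if replacing $(A,B)$ by $(AR,BR^{-\top})$, for any invertible $R$, leaves the next value of $Z$ unchanged. Their optimizer LoRA-RITE has this property and uses $O((m+n)r)$ memory and $O((m+n)r^2)$ time per step. They analyze it in the online model. Because the loss is not convex in the factors, their main convergence theorem bounds a first-order term in place of the regret. It also assumes that the factors change in a controlled way along the run. This leaves a question: *how small can the regret itself be for an invariant optimizer with the same feedback and cost?*

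We determine this regret up to an absolute constant, and we find the sharp constant of its leading term for large $r$. Our optimizer reserves some columns of the adapter for random probes. The probes do not affect $Z$, but their gradients form a sketch of $\nabla Z$.

Our contributions are as follows.

- We show that the first-order bound for LoRA-RITE fails without the trajectory assumption (Theorem 1). LoRA-Probe satisfies the bound in expectation without that assumption (Theorem 4).
- We bound the true regret of LoRA-Probe on arbitrary convex losses, with no dependence on $m$ or $n$ and no logarithmic factors (Theorem 5, the main result).
- We prove matching lower bounds, which hold even with full gradients and unlimited memory (Theorem 2). The limited feedback and memory of LoRA therefore cost only a constant factor in worst-case regret.

## 2 Regret for LoRA Optimization

We first fix the online model. We then examine the existing guarantee and the limits that apply to every optimizer.

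### 2.1 Definition of Regret

Write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, and write $\|\cdot\|_F,\|\cdot\|_2,\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. As in Yen et al. (2025), the decision set is

$$\mathcal K=\{(A,B):\|A\|_F\le D_A,\ \|B\|_F\le D_B\}.$$

Put $D=D_AD_B$. The products $AB^\top$ of pairs in $\mathcal K$ are exactly the matrices of rank at most $r$ and nuclear norm at most $D$.

At step $t$, the optimizer chooses $(A_t,B_t)\in\mathcal K$, and we set $Z_t=A_tB_t^\top$. The environment sees $Z_1,\dots,Z_t$ and may use private randomness. It chooses a convex loss $f_t:\mathbb R^{m\times n}\to\mathbb R$ and a subgradient $\nabla Z_t$ at $Z_t$, with $\|\nabla Z_t\|_F\le G$. The optimizer receives $\nabla A_t$ and $\nabla B_t$. Thus the losses may depend adversarially on the current weights, but the environment does not see the optimizer's random draws.

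**Definition 1 (Regret and first-order regret).**

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(Z_t)-\min_{(A,B)\in\mathcal K}\sum_{t=1}^Tf_t(AB^\top),$$

$$\mathrm{FO}_T(A,B)=\sum_{t=1}^T\big(\langle\nabla A_t,A_t-A\rangle+\langle\nabla B_t,B_t-B\rangle\big).$$

The next definition separates the systematic part of the gradients from their noise.

**Definition 2 (Signal level).** Let $M_t$ be the conditional mean of $\nabla Z_t$ given the first $t-1$ steps, including the optimizer's draws. The environment has signal level $\bar G\in[0,G]$ if $\frac1T\sum_{t\le T}\mathbb E\|M_t\|_F^2\le\bar G^2$.

One can always take $\bar G=G$. For independently sampled minibatches, $M_t$ is the population gradient, and $\bar G$ can be much smaller than $G$.

### 2.2 LoRA-RITE Needs Its Trajectory Assumption

Theorem 4 of Yen et al. (2025) treats LoRA-RITE with summed second moments, no momentum and a constant learning rate $\eta$. It states that

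$$\mathrm{FO}_T(A^*,B^*)/T=O(GDT^{-1/2})\tag{1}$$

for any minimizer $(A^*,B^*)$, provided their Assumption 1 holds. That assumption restricts how the bases and magnitudes of the factors change between steps. It cannot be dropped.

**Theorem 1.** *Let $m=n=2$, $r=1$ and $0<\eta\le2D$. There are an initialization and a fixed sequence of linear losses with $\|\nabla Z_t\|_F\le G$ such that the iterates of LoRA-RITE stay in $\mathcal K$ and, for all large $T$, some minimizer $(A^*,B^*)\in\mathcal K$ of the total loss satisfies*

$$\mathrm{FO}_T(A^*,B^*)\ge GDT/70.$$

The proof is in Appendix A.1. Larger learning rates do not help: for $r=1$ and $\eta>2D$, the first nonzero step leaves $\mathcal K$.

### 2.3 Limits for All Optimizers

At a fixed rank, the average regret cannot be driven to zero in the worst case.

**Theorem 2.** *Let $\min(m,n)\ge2r$. Consider any randomized optimizer, even one that has unlimited memory and observes $f_t(Z_t)$ and $\nabla Z_t$.*

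*(a) Some environment with signal level $0$ forces $\mathbb E\,\mathrm{Regret}_T\ge GD\sqrt{T/3}$.*

*(b) For each $\bar G\le G$, some environment with signal level $\bar G$ forces $\mathrm{Regret}_T\ge\bar GDT/(2\sqrt r)$.*

*(c) If $T\le\frac12e^{r(r-1)/192}$, some fixed convex $G$-Lipschitz loss, with a global minimizer of the form $AB^\top$ for $(A,B)\in\mathcal K$, forces $\mathbb E\,\mathrm{Regret}_T\ge GDT/(8\sqrt r)$.*

The proof is in Appendix A.2. By part (c), the $r^{-1/2}$ term persists for exponentially long even when the loss never changes and the adapter can represent an exact solution.

## 3 The Proposed Optimizer

We now construct an optimizer that attains these limits using only factor gradients.

### 3.1 Deterministic Updates Are Not Enough

Let $P_{A_t}$ and $P_{B_t}$ be the orthogonal projectors onto the column spaces of the factors. An environment that knows these projectors can hide its gradients.

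**Proposition 1.** *Suppose an optimizer is deterministic, or keeps $\operatorname{rank}Z_t=r$ at all times. Then some environment with linear losses forces $\mathrm{FO}_T\equiv0$ and*

$$\mathbb E\,\mathrm{Regret}_T\ge(1-r/m)(1-r/n)\,GDT.$$

*Proof.* In both cases the environment can compute $P_{A_t}$ and $P_{B_t}$. It draws independent uniform unit vectors $u,v$ once, and uses the linear losses with gradients

$$\nabla Z_t=-G(I-P_{A_t})uv^\top(I-P_{B_t}).$$

The optimizer's losses and factor gradients are all zero, so its trajectory is independent of $(u,v)$. At step $t$ the comparator $Duv^\top$ has loss $-GD\|(I-P_{A_t})u\|^2\|(I-P_{B_t})v\|^2$. The mean of this loss is at most $-GD(1-r/m)(1-r/n)$. ∎

The proposition applies to LoRA-RITE from any fixed initialization. It also shows that a bound such as (1) does not control the regret.

### 3.2 Achieving Optimal Regret

Fix positive integers $s,p,L$ with $s+2p=r$, and put $k=Lp$. The adapter uses $s$ columns for the weight and $2p$ columns for probes. The optimizer stores a matrix $W_j$ of rank at most $k$ with $\|W_j\|_*\le D$. The **default parameters**, for $r\ge3$, are $p=\lfloor r/3\rfloor$ and $L=1$.

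Time is divided into consecutive blocks $I_1,I_2,\dots$. A block that begins at step $t$ has length $\lceil t/k\rceil$. The matrix $W_j$ is held fixed during $I_j$.

**Adding probes.** At the start of a block, draw independent standard Gaussian matrices $\Omega^\ell\in\mathbb R^{n\times p}$ and $\Psi^\ell\in\mathbb R^{m\times p}$ for $\ell=1,\dots,L$. Let $[W_j]_s=U\Sigma V^\top$ be the SVD of $W_j$ truncated to $s$ terms, some of which may be zero. At step $t$, draw a uniform label $\ell_t\in\{1,\dots,L\}$ and a uniform sign $\xi_t$. With $\tau_t=1/(4t)$ and a scalar $c_t\in[0,1]$ specified below, set

$$\begin{aligned}
A_t&=\xi_tD_A\Big[\sqrt{\tfrac{1-\tau_t}{D}}\,U\Sigma^{1/2},\quad 0,\quad \sqrt{\tau_t}\,\tfrac{\Psi^{\ell_t}}{\|\Psi^{\ell_t}\|_F}\Big],\\
B_t&=\xi_tD_B\Big[c_t\sqrt{\tfrac{1-\tau_t}{D}}\,V\Sigma^{1/2},\quad \sqrt{\tau_t}\,\tfrac{\Omega^{\ell_t}}{\|\Omega^{\ell_t}\|_F},\quad 0\Big].
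\end{aligned}\tag{2}$$

Since $\operatorname{Tr}\Sigma\le D$, this pair lies in $\mathcal K$. Each probe is paired with a zero block, so

$$Z_t=(1-\tau_t)c_t[W_j]_s.$$

**Estimating the gradient.** Let $S^\ell$ be the sum of the gradients $\nabla Z_t$ in the block that carry label $\ell$. The factor gradients reveal $Y^\ell=S^\ell\Omega^\ell$ and $X^\ell=(S^\ell)^\top\Psi^\ell$. Let $Q$ be an orthonormal basis of the column space of $[Y^1,\dots,Y^L]$. We estimate the block sum $S_j=\sum_{t\in I_j}\nabla Z_t$ by

$$\hat S_j=\frac1p\,QQ^\top\sum_{\ell=1}^L\Psi^\ell(X^\ell)^\top.\tag{3}$$

Without $QQ^\top$, this estimator would be unbiased, but its variance would grow with $m$. The projection removes that growth. The resulting bias is small in spectral norm, which suffices because the comparators have bounded nuclear norm.

**Controlling the rank.** For a matrix with SVD $H=\sum_i\sigma_iu_iv_i^\top$, define

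$$\operatorname{shrink}(H)=\sum_i(\sigma_i-\lambda)_+u_iv_i^\top,$$

where $\lambda$ is the least number satisfying $\lambda\ge\sigma_{k+1}$ and $\sum_i(\sigma_i-\lambda)_+\le D$. Singular values are listed in decreasing order and padded with zeros. The update is

$$W_{j+1}=\operatorname{shrink}(W_j-\eta_j\hat S_j),\qquad\eta_j=D\Big(\sum_{i\le j}\|\hat S_i\|_F^2\Big)^{-1/2}.\tag{4}$$

**Learning the scale.** With $g_t=\langle\nabla Z_t,[W_j]_s\rangle$, set

$$c_{t+1}=\operatorname{clip}_{[0,1]}\Big(c_t-g_t\big(\textstyle\sum_{i\le t}g_i^2\big)^{-1/2}\Big).\tag{5}$$

In (4) and (5), no step is taken while the sum of squares is zero.

**Algorithm 1: LoRA-Probe**

1. Initialize $W_1=0$ and $c_1=0$.
2. For each block $j=1,2,\dots$:
   1. Draw the probes and set all $Y^\ell,X^\ell$ to zero.
   2. For each $t\in I_j$:
      - Draw $\ell_t,\xi_t$, use the factors (2), and receive $\nabla A_t,\nabla B_t$.
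      - Add $\nabla A_tB_t^\dagger\Omega^{\ell_t}$ to $Y^{\ell_t}$, and add $\nabla B_tA_t^\dagger\Psi^{\ell_t}$ to $X^{\ell_t}$.
      - Compute $g_t=\operatorname{Tr}(\nabla B_tA_t^\dagger[W_j]_s)$ and apply (5).
   3. Form $\hat S_j$ by (3) and $W_{j+1}$ by (4).

Here $\dagger$ is the pseudo-inverse. Although the algorithm chooses its own factors, its update does not depend on which equivalent pair is used for backpropagation (proof in Appendix A.3).

**Theorem 3.** *Algorithm 1 is transformation invariant. For fixed random draws, replacing each $(A_t,B_t)$ by $(A_tR_t,B_tR_t^{-\top})$, with arbitrary invertible $R_t$, leaves all $W_j$ and $Z_t$ unchanged.*

**Time and space complexity.** All matrices are kept in factored form, so the memory is $O((m+n)(r+k))$. A step takes one backward pass and $O((m+n)r^2)$ further operations. At the end of a block, $W_j-\eta_j\hat S_j$ has rank at most $2k$, and thin QR factorizations give its SVD in $O((m+n)k^2)$ time. For $k=O(r)$, these costs are of the same order as those of LoRA-RITE.

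### 3.3 Theoretical Analysis

The following results assume only the model of Section 2.1. The algorithm does not need to know $T$, $G$ or $\bar G$. We begin with the quantity bounded by Yen et al. (2025).

**Theorem 4.** *For all $T$, LoRA-Probe satisfies*

$$\frac1T\,\mathbb E\max_{(A,B)\in\mathcal K}\mathrm{FO}_T(A,B)\le6\,GD_AD_B\,T^{-1/2}.$$

This is (1) with no trajectory assumption and an absolute constant. The constant in the proof of (1) depends on the parameters of Assumption 1 and can also contain a factor $\sqrt r$. Theorem 4 is the easier of our two guarantees: its proof (Appendix A.4) uses only the scale $c_t$ and the random signs. The main result bounds the regret itself.

**Theorem 5.** *For all $m,n,T$ and every environment with signal level $\bar G$, LoRA-Probe satisfies*

$$\frac1T\,\mathbb E\,\mathrm{Regret}_T\le\Big(\frac1{2\sqrt s}+\frac{13}{\sqrt k}\Big)\bar GD+45\,GD\sqrt{\frac LT}.$$

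*The same bound holds for the regret against all matrices with $\|Z\|_*\le D$, of any rank.*

The proof is in Appendix A.5. Three choices of parameters show how closely this bound matches Theorem 2.

**Corollary 1.** *Let $r\ge3$ and $\min(m,n)\ge2r$. Let $\mathcal V_T$ be the minimax value of $\mathbb E\,\mathrm{Regret}_T/T$ over environments with signal level $\bar G$.*

*(a) With absolute implied constants,*

$$\mathcal V_T=\Theta\Big(\frac{GD}{\sqrt T}+\frac{\bar GD}{\sqrt r}\Big).$$

*The default parameters attain this rate with $O((m+n)r)$ memory and $O((m+n)r^2)$ time per step.*

*(b) For $1/r\le\epsilon\le1/4$, memory $O((m+n)r/\epsilon^2)$ suffices for*

$$\frac1T\,\mathbb E\,\mathrm{Regret}_T\le\Big(\frac12+20\epsilon\Big)\frac{\bar GD}{\sqrt r}+\frac{64\,GD}{\epsilon^{3/2}\sqrt T}.$$

*(c) Uniformly in $m$ and $n$,*

$$\frac{\bar GD}{2\sqrt r}\le\mathcal V_T\le\frac{\bar GD}{2\sqrt{r-2}}+\frac{77\,GD}{T^{1/4}}.$$

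*Proof.* The lower bounds are Theorem 2(a,b). For (a), the defaults have $s\ge k\ge r/5$. For (b), take $p=\lfloor\epsilon r\rfloor$ and $L=\lceil\epsilon^{-3}\rceil$. Then $s\ge(1-2\epsilon)r$, $k\ge r/(2\epsilon^2)$ and $L\le2\epsilon^{-3}$, and we use $(1-2\epsilon)^{-1/2}\le1+2\epsilon$. For (c), take $p=1$ and $L=\lceil\sqrt T\rceil$. ∎

## 4 Related Work

**LoRA optimizers.** The closest work is Yen et al. (2025), from which we take the invariance requirement, the decision set and the gradient bound. Other invariant methods include Riemannian preconditioning (Zhang & Pilanci, 2024), LoRA-Muon (Cesista et al., 2026) and LoRA-TSD (Andriianov et al., 2026). Recent analyses give rates of convergence to stationarity for a fixed smooth loss, measured by the tangent gradient (Andriianov et al., 2026) or the factor gradient (Mu & Klabjan, 2026; Wang et al., 2026). Both measures vanish in the example of Proposition 1. Flora (Hao et al., 2024) and RAC-LoRA (Malinovsky et al., 2024) already view a LoRA factor as a random gradient sketch, but their accumulated updates are not confined to rank $r$. We know of no earlier dimension-free bound on the true regret for general convex losses under LoRA's rank, feedback and memory constraints.

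**Low-rank convex and online optimization.** With full gradients and $mn$ memory, the rate $T^{-1/2}+r^{-1/2}$ is easy to obtain. One runs online gradient descent (Zinkevich, 2003), plays truncated iterates, and applies the sparse approximation inequality of Foucart & Rauhut (2013, Theorem 2.5). Our constant $1/2$ comes from that inequality. The contribution of Theorem 5 is to reach it with factor gradients and small memory. Avron et al. (2012) combine sketched subgradients with rank truncation, without a guarantee for the truncated method. Zhang et al. (2015) use singular value shrinkage and leave the rank of the iterates unbounded. Yurtsever et al. (2017) obtain optimal storage for offline problems with a measurement structure. Online PCA treats linear losses, and has been studied with small memory (Garber, 2019; arXiv:2612.21107) and with bandit feedback (Blanchard et al., 2026).

**Sketching and shrinkage.** Estimator (3) combines a randomized range finder (Halko et al., 2011) with single-pass two-sided sketching (Clarkson & Woodruff, 2009; Tropp et al., 2017). Its random labels resemble the buckets of CountSketch (Charikar et al., 2002). Shrinkage as a source of sparsity in online learning appears in Langford et al. (2009). Our bound on the total shrinkage adapts the accounting of Frequent Directions (Liberty, 2013), and the step sizes are scalar versions of AdaGrad (Duchi et al., 2011). Learning a scale separately from a direction appears in Cutkosky & Orabona (2018). Theorem 2(c) is a hiding argument in the style of Nemirovski & Yudin (1983).

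## 5 Conclusions

The minimax average regret of rank-$r$ LoRA on convex losses is $\Theta(GD/\sqrt T+\bar GD/\sqrt r)$, and the optimal coefficient of the second term tends to $1/2$. A transformation-invariant optimizer attains this rate at the asymptotic cost of LoRA-RITE. It also satisfies the first-order bound of Yen et al. (2025) without their trajectory assumption.

**Limitations.** The guarantees hold in expectation, and the regret bound requires convexity in $Z$. LoRA-Probe is a different algorithm from LoRA-RITE and uses scalar adaptive steps in place of matrix preconditioning. The constants $13$ and $45$ are not optimized, so Theorem 5 is informative only when $k$ is large. We report no experiments and make no claim about performance on language models.

## A Appendix

### A.1 Proof of Theorem 1

For $r=1$, write $a_t,b_t$ for the factors. The escaped mass in LoRA-RITE then restores exactly the second moment lost in each change of basis. The update is therefore

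$$a_{t+1}=a_t-\frac{\eta\,x_t}{\|b_t\|\,(\sum_{i\le t}\|x_i\|^2)^{1/2}},\qquad x_t=\frac{\nabla Z_tb_t}{\|b_t\|},$$

and symmetrically for $b_t$. Rescaling the factors, the learning rate and the losses, we may assume $D_A=D_B=3$, $G=\sqrt2$ and $\eta\le18$. We take $a_1=b_1$ and use symmetric gradients, so $a_t=b_t$ throughout.

**The trajectory.** Let $a(\phi)=(2+\cos\phi,\sin\phi)$ and $h(\phi)=\|a(\phi)\|$. Then $h^2=5+4\cos\phi$ and $1\le h\le3$. Choose $a_1$ of norm $3$ at distance $\eta/3$ from $a(0)$.

For $t\ge2$, put $\alpha_t=\eta/\sqrt{323+t}\le1$ and $a_t=a(\phi_t)$. Here $\phi_2=0$, and $\phi_{t+1}\in(\phi_t,\phi_t+\pi)$ is determined by $\|a_{t+1}-a_t\|=\alpha_t/h(\phi_t)$.

Let $d_t$ be the unit vector along $a_{t+1}-a_t$. Let $O_t$ be a reflection taking $a_t/\|a_t\|$ to $-d_t$, and let $w_t$ be a unit vector orthogonal to $a_t$. Use the linear losses with gradients

$$\nabla Z_1=O_1,\qquad\nabla Z_t=\tfrac1{18}O_t-w_tw_t^\top\quad(t\ge2).$$

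These have Frobenius norm at most $\sqrt2$. Also $x_1=-d_1$ and $x_t=-d_t/18$ for $t\ge2$. By induction, LoRA-RITE follows the prescribed points, all of which have norm at most $3$.

**Time averages.** For a smooth $2\pi$-periodic function $F$, let $\bar F=\int Fh/\int h$, with integrals over one period. The function $\Phi(\phi)=\int_0^\phi(F-\bar F)h$ is periodic. Since $\phi_{t+1}-\phi_t=\alpha_t/h(\phi_t)+O(\alpha_t^2)$,

$$F(\phi_t)-\bar F=\frac{\Phi(\phi_{t+1})-\Phi(\phi_t)}{\alpha_t}+O(\alpha_t).$$

Summation by parts gives $\sum_{t=2}^T(F(\phi_t)-\bar F)=O(\sqrt T)$.

For $t\ge2$ we have $\nabla Z_ta_t=-h(\phi_t)a'(\phi_t)/18+O(\alpha_t)$. Moreover,

$$\int h^2\langle a',a\rangle=\int h^3h'=0,\qquad\int h^2a'=(0,4\pi),\qquad\int h\le2\pi\sqrt5.$$

Hence, uniformly over unit vectors $v$ with $v_2\ge0$,

$$\frac1T\mathrm{FO}_T(3v,3v)=\frac2T\sum_t\langle\nabla Z_ta_t,a_t-3v\rangle\ge\frac{2v_2}{3\sqrt5}-o(1).\tag{6}$$

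**The minimizer.** Write $-\frac1{T-1}\sum_{t\le T}\nabla Z_t=N+E$, where $N$ is the average of $w_tw_t^\top$ over $2\le t\le T$. Then $\|E\|_2\le1/16$ for large $T$. The circle lies within $30^\circ$ of the first axis, so $N_{22}\ge3/4$. Also $N\succeq0$ and $\operatorname{Tr}N=1$.

By Weyl's inequality, the eigenvalues of $N+E$ satisfy $11/16\le\lambda_1\le17/16$ and $|\lambda_2|\le5/16$. Thus $(3v,3v)$ minimizes the total loss, where $v$ is the top unit eigenvector, signed so that $v_2\ge0$. From

$$\tfrac{11}{16}\le(N+E)_{22}\le\tfrac{17}{16}v_2^2+\tfrac5{16}(1-v_2^2)$$

we get $v_2\ge1/\sqrt2$. The right side of (6) therefore exceeds $0.2$ for large $T$, whereas $GD/70=9\sqrt2/70<0.2$. ∎

### A.2 Proof of Theorem 2

We embed $2r\times2r$ matrices in the upper left corner of $\mathbb R^{m\times n}$.

**(a)** Take $f_t(Z)=G\zeta_tZ_{11}$ with independent uniform signs $\zeta_t$. The optimizer's expected loss is zero. The best comparator has total loss $-GD|X|$, where $X=\sum_t\zeta_t$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{T/3}$.

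**(b)** The corner block of $Z_t$ has rank at most $r$. Let $\Pi_t$ be the orthogonal projector onto an $r$-dimensional subspace of its kernel, and take $f_t(Z)=-\bar G\langle\Pi_t,Z\rangle/\sqrt r$. The gradient has norm $\bar G$, and $f_t(Z_t)=0$.

The matrix $\sum_t\Pi_t$ has size $2r$ and trace $rT$, so it has a unit eigenvector $u$ with eigenvalue at least $T/2$. The comparator $Duu^\top$ has total loss at most $-\bar GDT/(2\sqrt r)$.

**(c)** We use concentration on the special orthogonal group (Meckes, 2019, Theorem 5.17). If $O$ is Haar distributed on $SO(d)$ and $F$ is $\Lambda$-Lipschitz in Frobenius norm, then

$$\Pr(F(O)\ge\mathbb EF+x)\le e^{-(d-2)x^2/(24\Lambda^2)}\qquad(x>0).$$

Fix a rank-$r$ orthogonal projector $P$ on $\mathbb R^{2r}$ and put

$$Z^*=\frac DrOPO^\top,\qquad C=\mathbb EZ^*=\frac D{2r}I_{2r},\qquad\delta=\frac D{4\sqrt r}.$$

Let $\mathcal B$ be the Frobenius ball of radius $\delta$ around $C$, and define

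$$f^0(Z)=G\operatorname{dist}(Z,\mathcal B),\qquad f^O(Z)=G\operatorname{dist}\big(Z,\operatorname{conv}(\mathcal B\cup\{Z^*\})\big).$$

Both functions are convex and $G$-Lipschitz. The matrix $Z^*$ has rank $r$ and nuclear norm $D$, and $f^O(Z^*)=0$.

Fix $Z$ of rank at most $r$. The Eckart–Young theorem gives $\|Z-C\|_F\ge2\delta$, so $f^0(Z)\ge G\delta$. Put $N=(Z-C)/\|Z-C\|_F$. If $\langle N,Z^*-C\rangle\le\delta$, both convex sets lie in the half-space $\{X:\langle N,X-C\rangle\le\delta\}$. Both contain $C+\delta N$, the projection of $Z$ onto that half-space. In this case $f^0$ and $f^O$ have the same value and gradient at $Z$.

The function $O\mapsto\langle N,Z^*-C\rangle=\frac Dr\langle N,O(P-I/2)O^\top\rangle$ has mean zero and is $(D/r)$-Lipschitz. It therefore exceeds $\delta$ with probability at most $e^{-r(r-1)/192}$.

Run the optimizer on $f^0$, independently of $O$. By a union bound, with probability at least $1/2$ it has the same $T$ iterates on $f^O$, and then its regret on $f^O$ is at least $G\delta T$. This regret is always nonnegative, so its mean is at least $G\delta T/2$. Some fixed $O$ attains at least this mean. ∎

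### A.3 Proof of Theorem 3

The algorithm uses the factor gradients only through

$$\nabla A_tB_t^\dagger=\nabla Z_tP_{B_t},\qquad\nabla B_tA_t^\dagger=\nabla Z_t^\top P_{A_t}.$$

These identities hold at every rank. An invertible $R_t$ changes neither $Z_t$ nor the two projectors, so the claim follows by induction on $t$. ∎

By (2), $P_{B_t}$ fixes $\Omega^{\ell_t}$, and $P_{A_t}$ fixes $\Psi^{\ell_t}$ and $[W_j]_s$. Algorithm 1 therefore computes exactly the quantities $Y^\ell,X^\ell,g_t$ of Section 3.2.

### A.4 Proof of Theorem 4

We use two elementary inequalities. If $0\le y_j\le y$ and the numbers $\eta_j>0$ are nonincreasing, summation by parts gives the first. If $x_j\ge0$, comparison with the increments of $2(\sum_{i\le j}x_i)^{1/2}$ gives the second.

$$\sum_{j\le J}\frac{y_j-y_{j+1}}{\eta_j}\le\frac y{\eta_J},\qquad\sum_{j\le J}\frac{x_j}{(\sum_{i\le j}x_i)^{1/2}}\le2\Big(\sum_{j\le J}x_j\Big)^{1/2}.\tag{7}$$

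Initial steps in which the sum of squares in (4) or (5) is zero contribute nothing to the corresponding sums, and we omit them.

**Lemma 1.** *On every run, $\sum_{t\le T}\langle\nabla Z_t,Z_t\rangle\le\min\{0,\sum_{t\le T}g_t\}+2GD\sqrt T$.*

*Proof.* We have $|g_t|\le GD$. Let $\gamma_t=(\sum_{i\le t}g_i^2)^{-1/2}$. For $c\in[0,1]$, update (5) gives

$$g_t(c_t-c)\le\frac{(c_t-c)^2-(c_{t+1}-c)^2}{2\gamma_t}+\frac{\gamma_tg_t^2}2.$$

By (7), $\sum_tg_t(c_t-c)\le\frac32GD\sqrt T$. Also $\langle\nabla Z_t,Z_t\rangle=(1-\tau_t)c_tg_t$ and $\sum_t\tau_t\le\frac12\sqrt T$. Taking $c=0$ and $c=1$ proves the lemma. ∎

**Proof of Theorem 4.** Since $\langle\nabla A_t,A_t\rangle=\langle\nabla B_t,B_t\rangle=\langle\nabla Z_t,Z_t\rangle$,

$$\max_{\mathcal K}\mathrm{FO}_T=2\sum_t\langle\nabla Z_t,Z_t\rangle+D_A\Big\|\sum_t\nabla A_t\Big\|_F+D_B\Big\|\sum_t\nabla B_t\Big\|_F.$$

Lemma 1 bounds the first term by $4GD\sqrt T$. By Theorem 3, the signs $\xi_t$ affect neither the weights nor the gradients $\nabla Z_t$. Conditional on all other randomness, $\nabla A_t$ is thus $\xi_t$ times a fixed matrix of norm at most $GD_B$. Hence $\mathbb E\|\sum_t\nabla A_t\|_F^2\le G^2D_B^2T$, and the second term has mean at most $GD\sqrt T$. The third term is symmetric. ∎

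### A.5 Proof of Theorem 5

We first analyze the estimator on a single block, and then the shrinkage update.

**Lemma 2.** *Fix matrices $\nabla Z_t$ for $t\in I$, and put*

$$S=\sum_{t\in I}\nabla Z_t,\qquad\Delta=\frac{\|S\|_F^2}k+\frac1p\sum_{t\in I}\|\nabla Z_t\|_F^2.$$

*Over the random labels and probes, estimator (3) satisfies*

$$\|S-\mathbb E\hat S\|_2\le\sqrt{2\Delta},\qquad\mathbb E\|\hat S\|_F^2\le(2k+1)\Delta.$$

*Proof.* Two distinct steps share a label with probability $1/L$. Therefore

$$\mathbb E\sum_\ell\|S^\ell\|_F^2=\frac{\|S\|_F^2}L+\Big(1-\frac1L\Big)\sum_t\|\nabla Z_t\|_F^2\le p\Delta.\tag{8}$$

Let $H$ be a fixed matrix, let $C$ have $q$ orthonormal columns, and let $\omega$ be a standard Gaussian vector. The Gaussian fourth-moment formula gives $\mathbb E\|H\omega\omega^\top C\|_F^2=q\|H\|_F^2+2\|HC\|_F^2$. Subtracting the squared norm of the mean and averaging over the $p$ independent columns of a Gaussian matrix $\Omega$ yields

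$$\mathbb E\|H(\Omega\Omega^\top/p-I)C\|_F^2=\frac{q\|H\|_F^2+\|HC\|_F^2}p\le\frac{q+1}p\|H\|_F^2.\tag{9}$$

Condition on the labels and on all $\Omega^\ell$. This fixes $Q$, which has at most $k$ columns, and

$$\hat S=QQ^\top S+\sum_\ell QQ^\top\big(\Psi^\ell(\Psi^\ell)^\top/p-I\big)S^\ell.$$

The terms of the sum are independent and centered. Applying (9) to their transposes and then (8) gives

$$\mathbb E\|\hat S\|_F^2\le\|S\|_F^2+(k+1)\Delta\le(2k+1)\Delta.$$

The same decomposition shows that $\mathbb E\hat S=\mathbb E[QQ^\top]S$. Fix a unit vector $v$. The vector $y=\frac1p\sum_\ell S^\ell\Omega^\ell(\Omega^\ell)^\top v$ lies in the column space of $Q$, so

$$\|(S-\mathbb E\hat S)v\|\le\mathbb E\|(I-QQ^\top)(Sv-y)\|\le\big(\mathbb E\|Sv-y\|^2\big)^{1/2}.$$

Given the labels, $y-Sv$ is a sum of independent centered terms of the form (9), with $C=v$. By (8), $\mathbb E\|Sv-y\|^2\le2\Delta$. ∎

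**Lemma 3.** *For arbitrary $\hat S_1,\dots,\hat S_J$ and every $Z$ with $\|Z\|_*\le D$, update (4) satisfies*

$$\sum_{j\le J}\langle\hat S_j,W_j-Z\rangle\le\frac72D\Big(\sum_{j\le J}\|\hat S_j\|_F^2\Big)^{1/2}+\frac D{\sqrt{k+1}}\sum_{j\le J}\|\hat S_j\|_F.$$

*Proof.* Put $H_j=W_j-\eta_j\hat S_j$, $\rho_j=\sigma_{k+1}(H_j)$ and $\nu_j=\|W_j\|_*\le D$. Let $\lambda_j\ge\rho_j$ be the threshold used in (4). The SVD shows that $\|H_j-W_{j+1}\|_2\le\lambda_j$ and $\langle H_j-W_{j+1},W_{j+1}\rangle=\lambda_j\nu_{j+1}$. Hence

$$\langle H_j-W_{j+1},Z-W_{j+1}\rangle\le\lambda_j(D-\nu_{j+1})\le D\rho_j.$$

The last inequality holds because either $\lambda_j=\rho_j$ or $\nu_{j+1}=D$. It follows that $\|W_{j+1}-Z\|_F^2\le\|H_j-Z\|_F^2+2D\rho_j$. Expanding $H_j$ gives

$$\langle\hat S_j,W_j-Z\rangle\le\frac{\|W_j-Z\|_F^2-\|W_{j+1}-Z\|_F^2}{2\eta_j}+\frac{\eta_j}2\|\hat S_j\|_F^2+\frac{D\rho_j}{\eta_j}.\tag{10}$$

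Let $\Gamma=(\sum_j\|\hat S_j\|_F^2)^{1/2}=D/\eta_J$. Since $\|W_j-Z\|_F\le2D$, (7) bounds the sums of the first two terms by $2D\Gamma$ and $D\Gamma$.

For the third term, recall that the sum of the top $k+1$ singular values is a norm. Thus

$$\nu_{j+1}\le\sum_{i\le k+1}(\sigma_i(H_j)-\rho_j)\le\nu_j+\eta_j\sqrt{k+1}\,\|\hat S_j\|_F-(k+1)\rho_j.$$

Dividing by $(k+1)\eta_j$ and applying (7) to $\nu_j$ gives

$$\sum_j\frac{\rho_j}{\eta_j}\le\frac\Gamma{k+1}+\frac1{\sqrt{k+1}}\sum_j\|\hat S_j\|_F.$$

Substitute this in the sum of (10) and use $k+1\ge2$. ∎

**Proof of Theorem 5.** Let $I_1,\dots,I_J$ be the blocks that meet $\{1,\dots,T\}$. For the analysis, end the last block at $T$ and form its estimator there. This does not change the first $T$ iterates. Write $b_j=|I_j|$.

*Step 1: reduction to the stored matrices.* If the top $s$ singular values of $W_j$ sum to $x$, the others are each at most $x/s$ and sum to at most $D-x$. Hence

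$$\|W_j-[W_j]_s\|_F^2\le\frac{x(D-x)}s\le\frac{D^2}{4s}.$$

By convexity and Lemma 1, the regret against the nuclear-norm ball is at most

$$2GD\sqrt T+\sum_j\sum_{t\in I_j}\langle\nabla Z_t,[W_j]_s-W_j\rangle+\mathcal R,\qquad\mathcal R=\max_{\|Z\|_*\le D}\sum_j\langle S_j,W_j-Z\rangle.$$

The matrix $W_j$ is determined before block $j$. In expectation we may therefore replace $\nabla Z_t$ by $M_t$ in the double sum. Since $\sum_t\mathbb E\|M_t\|_F\le\bar GT$, the expected regret is at most

$$2GD\sqrt T+\frac{\bar GDT}{2\sqrt s}+\mathbb E\mathcal R.\tag{11}$$

*Step 2: replacing block sums by their estimates.* Let $\mathcal G_j$ be generated by all of the environment's private randomness and the optimizer's draws before block $j$. During the block, $Z_t$ depends only on $t$, $W_j$ and $c_t$. The scale $c_t$ depends only on earlier gradients and on $W_1,\dots,W_j$. By induction on $t$, all weights and gradients $\nabla Z_t$ of block $j$ are $\mathcal G_j$-measurable.

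The labels and probes of block $j$ are independent of $\mathcal G_j$, so Lemma 2 applies conditionally on $\mathcal G_j$. Denote its parameter by $\Delta_j$, and put

$$\delta_j=(\mathbb E\Delta_j)^{1/2},\qquad\bar S_j=\mathbb E[\hat S_j\mid\mathcal G_j].$$

Then $\mathbb E\|\hat S_j\|_F^2\le(2k+1)\delta_j^2$. We split $S_j=\hat S_j+(S_j-\bar S_j)+(\bar S_j-\hat S_j)$ and bound the three contributions to $\mathbb E\mathcal R$.

- By Lemma 3 and Jensen's inequality, the first is at most $\frac72D(3k\sum_j\delta_j^2)^{1/2}+\sqrt2D\sum_j\delta_j$.
- Since $\|W_j-Z\|_*\le2D$, Lemma 2 bounds the second by $2\sqrt2D\sum_j\delta_j$.
- The matrices $\bar S_j-\hat S_j$ are martingale differences, and their inner products with $W_j$ have mean zero. The third is therefore at most $D\,\mathbb E\|\sum_j(\hat S_j-\bar S_j)\|_F\le D(3k\sum_j\delta_j^2)^{1/2}$.

Together,

$$\mathbb E\mathcal R\le\frac{9\sqrt3}2D\Big(k\sum_j\delta_j^2\Big)^{1/2}+3\sqrt2D\sum_j\delta_j.\tag{12}$$

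*Step 3: summing over blocks.* Let $\mu_j^2=\sum_{t\in I_j}\mathbb E\|M_t\|_F^2$, so that $\sum_j\mu_j^2\le\bar G^2T$. The matrices $\nabla Z_t-M_t$ are martingale differences with second moment at most $G^2$. Hence $(\mathbb E\|S_j\|_F^2)^{1/2}\le\sqrt{b_j}(\mu_j+G)$. Since $k\ge p$,

$$\delta_j\le\mu_j\sqrt{b_j/k}+G\sqrt{2b_j/p}.\tag{13}$$

The block lengths satisfy $\sum_jb_j=T$ and $b_j\le T/k+1$. Every step $t$ of a complete block satisfies $t\le2kb_j$, so for such a block $\sqrt{b_j}\le\sum_{t\in I_j}\sqrt{2k/t}$. The last block has $\sqrt{b_J}\le\sqrt T$. Thus

$$\sum_j\sqrt{b_j}\le2\sqrt{2kT}+\sqrt T\le4\sqrt{kT}.$$

Apply the Cauchy–Schwarz and Minkowski inequalities to (13), using $k=Lp$ and $\bar G\le G$. This gives

$$\sum_j\delta_j\le\frac{\bar GT}{\sqrt k}+4\sqrt2\,G\sqrt{LT},\qquad\Big(k\sum_j\delta_j^2\Big)^{1/2}\le\frac{\bar GT}{\sqrt k}+(1+\sqrt2)G\sqrt{LT}.$$

Since $\frac{9\sqrt3}2+3\sqrt2<13$ and $\frac{9\sqrt3}2(1+\sqrt2)+24<43$, inequality (12) yields

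$$\mathbb E\mathcal R\le\frac{13\,\bar GDT}{\sqrt k}+43\,GD\sqrt{LT}.$$

Substituting in (11) and dividing by $T$ proves the theorem. ∎
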